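# Exact Equilibria in Sublinear Time for Dense Zero-Sum Games with Random Action Costs

Claude

*Autonomous unpublished manuscript*

Sampling algorithms for two-player zero-sum games are cheap but approximate, while exact algorithms process the whole game. We show that this trade-off can disappear when every action carries a small independent random cost. The costs enter the sequence-form objective as a linear term and have log-Lipschitz densities of scale σ, such as the Laplace density. Our bounds hold for all games over treeplexes. They depend on $\Lambda=d^3\mathcal L/\sigma$, where $d$ is the depth and $\mathcal L\ge\sigma$ is a Lipschitz constant of the payoff matrix in a weighted $\ell_1$ norm.

We first prove that the exact equilibrium randomizes at $O(\Lambda^2)$ information sets in expectation, however large the game is. We then give a stochastic first-order method that finds this equilibrium exactly, in unit-cost real arithmetic. For fixed σ and failure probability, it is sublinear on two classes of dense games with bounded payoffs. It solves an $m\times m$ matrix game in $\tilde O(m)$ operations. It solves a game consisting of a near-uniform deal of $h$ hands per player and a fixed public betting tree in $\tilde O(h^{3/2})$ operations, although the game tree has order $h^2$ leaves. The exponent $3/2$ is optimal.

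Additional Key Words and Phrases: Extensive-form game; equilibrium computation; smoothed analysis; sublinear algorithms

## 1. INTRODUCTION

A zero-sum extensive-form game (EFG) with perfect recall can be solved exactly by linear programming [von Stengel 1996]. Large games are instead solved approximately, by first-order methods (FOMs) or by regret minimization, often with sampling.

Kroer et al. [2015] studied how fast such methods can be. They analyzed the $\ell_1$ geometry of the players' strategy spaces, which are called treeplexes, and combined FOMs with sampled gradients. They measured progress by the number of game-tree nodes touched as the deck grows. Their analysis exhibits a basic tension. Sampling makes iterations cheap, but the number of iterations is of order $1/\epsilon^2$ for accuracy ε. Methods with better rates traverse the tree many times.

We ask how much of a game must be touched to solve it *exactly*. In the worst case, a constant fraction of it must be. We show that the answer changes in a smoothed model. An adversary chooses the game, and then every action receives a small independent random cost that is linear in the player's own strategy (Definition 4.3). The payoff matrix stays adversarial.

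Let $n$ be the total number of actions over all information sets. Let $M$ be the largest $\ell_1$ norm of a strategy, and $\bar M$ the largest $\ell_1$ norm of the part of a strategy at and below one information set. With Λ as above, we prove three results in this model.

1. **Equilibria are almost pure** (Theorem 5.1). Count the actions in the equilibrium support beyond one per information set. The expected count is $O(\Lambda^2)$, with no dependence on $n$.

2. **Sampling finds the exact equilibrium** (Theorem 6.1). With probability $1-\delta$, the number of operations needed is
$$\big(n+M^{3/2}+M\bar M\big)\cdot\mathrm{poly}(\Lambda,1/\delta,\log n).$$
For fixed σ and δ, this is $\tilde O(m)$ for bounded $m\times m$ matrix games. It is $\tilde O(h^{3/2})$ for bounded games with a near-uniform deal of $h$ hands and a fixed public tree.

3. **The exponent $3/2$ is optimal** (Theorem 7.2), already when each player makes one binary decision.

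The first result makes the second possible. Since few decisions are mixed, few are close to a tie. A rough solution therefore settles most decisions, and only the remaining ones need more samples.

The bounds are useful when Λ is small compared with the game. The polynomial factors are large, and we make no claim about practical speed.

## 2. RELATED WORK

Hoda et al. [2010] introduced treeplexes and FOMs with an $O(1/\epsilon)$ rate over them. The dependence on the game was improved by Kroer et al. [2015, 2020] and Fan et al. [2024]. Lanctot et al. [2009] developed sampling for regret minimization. For matrix games, Grigoriadis and Khachiyan [1995] find an ε-equilibrium in time $\tilde O(m/\epsilon^2)$. Carmon et al. [2019] and Karmarkar et al. [2026] obtain better powers of $1/\epsilon$ using full matrix-vector products.

Restarted FOMs converge linearly, at a rate set by a condition number [Gilpin et al. 2012; Applegate et al. 2023; Fercoq 2023]. Anagnostides and Sandholm [2024] bound this number by a polynomial in the dimensions and $1/\sigma$ for matrix games with entrywise Gaussian noise. Spielman and Teng [2003] analyze exact termination for smoothed linear programs. We know of no earlier smoothed result giving exact equilibria of these games in sublinear time.

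Approximate equilibria of matrix games can have logarithmic support [Althöfer 1994; Lipton and Young 1994]. Schmid et al. [2014] bound exact supports in games with public actions in terms of the amount of hidden information. Harsanyi [1973] showed that privately observed, atomless payoff shocks purify equilibria. In our model the realized game is finite and commonly known.

Several of our tools have known origins.

- The weights are the subtree sizes used by Kroer et al. [2015].
- Comparing Jacobians after a random linear perturbation appears in private optimization [Chaudhuri et al. 2011].
- The threshold argument in Lemma 5.3 follows the isolation lemma [Mulmuley et al. 1987; Beier and Vöcking 2006].
- Shifts of log-Lipschitz noise are used by Kalai and Vempala [2005], Dadush and Huiberts [2018], and Loff and Skomra [2026].
- Lemma 5.4 is a finite version of the sliding-paraboloid argument [Caffarelli and Cabré 1995].
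- The algorithm samples from a difference of iterates, as in Carmon et al. [2019]. It handles constraints by a penalty, as in Cutkosky and Orabona [2018]. Pruning within FOMs was studied by Brown et al. [2017].

## 3. OPTIMIZATION SETUP

We consider the bilinear saddle-point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \phi(x,y),\qquad \phi(x,y)=\langle x,Ay\rangle+\langle a,x\rangle-\langle b,y\rangle, \tag{1}$$
where $\mathcal X$ and $\mathcal Y$ are treeplexes. The sequence form of a perfect-recall EFG has this shape, after inserting single-action moves so that both players move in every play.

Write $z=[x;y]\in\mathcal Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^n$, and define
$$F(z)=Bz+c,\qquad B=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},\qquad c=[a;b].$$
Since $B$ is skew-symmetric,
$$\langle F(z),z-z'\rangle=\langle F(z'),z-z'\rangle=\phi(x,y')-\phi(x',y). \tag{2}$$
A point $z^*$ is an equilibrium exactly when it minimizes $\langle F(z^*),\cdot\rangle$ over $\mathcal Z$. Let $\phi^*$ be the value of the game, $\overline\phi(x)=\max_y\phi(x,y)$, and $\underline\phi(y)=\min_x\phi(x,y)$. The saddle-point residual is $\epsilon_{\rm sad}(z)=\overline\phi(x)-\underline\phi(y)$.

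An algorithm is given the treeplexes and $c$. It pays one operation to read an entry of $A$, draw a uniform random number, or perform an elementary operation on reals.

## 4. TREEPLEXES

*Definition 4.1.* A treeplex is specified by a forest of *simplices* $j$, which are the information sets. Each simplex has its own nonempty set $\mathbb I_j$ of coordinates, called *actions*. A simplex is either a root or has a parent action $p_j$. The treeplex is the set of $z\ge0$ satisfying the flow equations $\sum_{i\in\mathbb I_j}z_i=z_{p_j}$, where $z_{p_j}=1$ at roots.

We regard $\mathcal Z$ as a single treeplex. Let $\mathcal D^i$ be the set of simplices with parent $i$, and let $d$ be the largest number of simplices on a path.

### 4.1. Weights and random costs

Define
$$M_j=1+\max_{i\in\mathbb I_j}\sum_{l\in\mathcal D^i}M_l .$$
Let $M_{\mathcal X}$ and $M_{\mathcal Y}$ be the sums of $M_j$ over the roots of each player. Put $M=\max\{M_{\mathcal X},M_{\mathcal Y}\}$ and $\bar M=\max_jM_j$.

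A simplex of $\mathcal X$ has weight $w_j=M_j/M_{\mathcal X}$, and likewise for $\mathcal Y$. An action has the weight of its simplex. Thus $1/M\le w_j\le1$ and $M_j\le Mw_j$. We use the dual pair of norms
$$\|z\|=\sum_iw_i|z_i|,\qquad \|g\|_*=\max_i|g_i|/w_i .$$

A *plan from* $i$ is the 0/1 vector that selects $i$ and then selects one action at every simplex whose parent it has selected.

FACT 4.2. *For $z\in\mathcal Z$, the sum of $w_{i'}z_{i'}$ over $i$ and all actions $i'$ below it is at most $dw_iz_i$. In particular $\|x\|,\|y\|\le d$. A plan from $i\in\mathbb I_j$ has norm at most $dw_i$ and at most $M_j$ nonzero entries.*

Indeed, $\sum_{l\in\mathcal D^i}w_l\le w_i$, so weighted mass cannot increase from one level to the next. The count of entries follows from the recursion for $M_j$.

*Definition 4.3.* The costs are *σ-smooth* if $c_i=w_i\gamma_i$, where the $\gamma_i$ are independent and have positive densities whose logarithms are $(1/\sigma)$-Lipschitz.

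The joint density ρ then satisfies
$$\rho(\gamma)\le e^{\|\gamma-\gamma'\|_1/\sigma}\rho(\gamma'). \tag{3}$$
The main example is an arbitrary vector plus independent Laplace noise of scale σ. With high probability, this noise changes φ by $O(d\sigma\log n)$ everywhere.

Gaussian noise of standard deviation $s$ is covered by our high-probability statements, at the price of an additional failure probability δ. Replace its tails beyond $\sqrt{2\log(n/\delta)}$ standard deviations by exponential tails, as in Dadush and Huiberts [2018]. This changes the joint law by at most δ in total variation and gives $\sigma=s/\sqrt{2\log(n/\delta)}$.

In a matrix game, or a one-move Bayesian game with equally likely types, $\gamma_i$ is simply the cost of taking action $i$. In a general EFG, $\langle a,x\rangle$ is the expected cost of $x$ in a fixed reference environment that leads to simplex $j$ with probability $w_j$. The charge does not depend on the actual opponent's strategy.

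Finally, let $\mathcal L\ge\sigma$ satisfy $|A_{ii'}|\le\mathcal Lw_iw_{i'}$ for all entries. This inequality holds whenever $\mathcal L\ge M_{\mathcal X}M_{\mathcal Y}\max|A_{ii'}|$. Set
$$\Lambda=d^3\mathcal L/\sigma .$$
In Sections 5 and 6 we rescale φ so that $\mathcal L=1$. Then $\sigma\le1$ and $\|Bz\|_*\le\|z\|$ for all $z\in\mathbb R^n$. We fix $\delta\in(0,1/7)$, and $O^*(\cdot)$ hides a fixed polynomial in Λ, $1/\delta$ and $\log n$.

### 4.2. Faces and margins

A set $S$ of actions is *closed* if it meets $\mathbb I_j$ exactly when $j$ is a root or $p_j\in S$. We call these $j$ the simplices of $S$. The support of every point of $\mathcal Z$ is closed. The nonempty faces of $\mathcal Z$ are the sets $\mathcal Z_S$ of points supported in a closed set $S$.

The *frontier* $\partial S$ consists of the actions outside $S$ at simplices of $S$. An action of $S$ is *live* if its simplex, or one above it, has at least two actions in $S$.

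Given $S$, choose a *base* action at every simplex, taking it from $S$ whenever possible. Let $S^+$ be the set of non-base actions of $S$, and put $k(S)=|S^+|$. Let $z^{\rm b}$ be the pure profile that plays base actions. For a non-base action $i$, let $e^i$ be the plan from $i$ minus the plan from the base action of its simplex, where both plans continue with base actions.

LEMMA 4.4. *Let $S$ be closed.*

(i) *Every $z\in\mathcal Z$ equals $z^{\rm b}+\sum_{i\text{ non-base}}z_ie^i$. Each $e^i$ has norm at most $2dw_i$ and at most $2\bar M$ nonzero entries.*

(ii) *The vectors $e^i$, $i\in S^+$, form a basis of the direction space of $\mathcal Z_S$.*

(iii) *Every live action lies in the support of some $e^i$ with $i\in S^+$. Every other action of $S$ has value 1 throughout $\mathcal Z_S$.*

PROOF. The only nonzero non-base entry of $e^i$ is $e^i_i=1$. The two sides in (i) therefore agree on non-base coordinates. Both satisfy the flow equations, which determine the remaining coordinates from the top down. The bounds follow from Fact 4.2.

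For $i\in S^+$, the vector $e^i$ is supported in $S$. Together with (i), this gives (ii).

For (iii), consider the path to a live action. If it contains a non-base action, let $i$ be the last one. Otherwise, let $i\in S^+$ belong to a simplex on the path. In both cases the live action lies in the support of $e^i$. The path to a non-live action offers no choice within $S$. □

For a cost vector $g$, define from the bottom up
$$q_i=g_i+\sum_{l\in\mathcal D^i}v_l,\qquad v_j=\min_{i\in S\cap\mathbb I_j}q_i,\qquad \mu^S_i(g)=q_i-v_j\quad(i\in S\cap\mathbb I_j).$$
We call $\mu_i^S(g)\ge0$ the *margin* of $i$. We omit $S$ when it contains all actions.

LEMMA 4.5. *Let $S$ be closed.*

(i) *On $\mathcal Z_S$, the functions $\langle g,z\rangle$ and $\langle\mu^S(g),z\rangle$ differ by a constant. A point minimizes them exactly when the margins vanish on its support.*

(ii) *We have $\|\mu^S(g)-\mu^S(g')\|_*\le2d\|g-g'\|_*$.*

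(iii) *The vector $\mu^S(g)$ depends only on the live coordinates of $g$.*

PROOF. Substitute $g_i=\mu^S_i(g)+v_j-\sum_{l\in\mathcal D^i}v_l$ into $\langle g,z\rangle$. The flow equations cancel all $v_j$ except those at roots. Every simplex of $S$ has an action of margin zero, so (i) follows.

Both $q_i$ and $v_j$ are minimum costs over plans of norm at most $dw_j$. This gives (ii). Finally, a margin can be nonzero only at a simplex with at least two actions in $S$. All actions of $S$ at or below such a simplex are live, which gives (iii). □

## 5. EQUILIBRIA WITH BOUNDED RANDOMIZATION

Our main structural result is the following.

THEOREM 5.1. *With σ-smooth costs, problem (1) almost surely has a unique equilibrium $z^*$. Let $S^*$ be its support and let $k^*=k(S^*)$. For every $k\ge1$,*
$$\Pr[k^*=k]\le\big(22\Lambda/\sqrt k\big)^k .$$
*In particular, $\mathbb E k^*\le2000\Lambda^2$, and $k^*\le k_0:=2000\Lambda^2+\log_2(1/\delta)$ with probability at least $1-\delta$.*

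The number of information sets at which $z^*$ randomizes is at most $k^*$.

The algorithm also needs control of near-ties. Put $\mu^*=\mu(F(z^*))$, which vanishes on $S^*$. Let $S_\theta$ be the set of actions $i$ such that $\mu^*_{i'}\le\theta w_{i'}$ for $i'=i$ and for every action $i'$ above $i$. Define
$$W(\theta)=\sum_{i\in\partial S^*\cap S_\theta}w_i .$$
We use the constants
$$K_0=\frac{10^4d\Lambda^2}{\sigma},\qquad \theta_0=\frac{\delta}{K_0M},\qquad K=\frac{18dK_0}{\delta}\log_2\frac{\sigma}{\theta_0},\qquad \kappa=\frac{16d^3k_0}{\sigma\delta}+32d^4K .$$
Both $K$ and κ are $O^*(1)$.

THEOREM 5.2. *With σ-smooth costs, the following hold together with probability at least $1-6\delta$.*

(R1) $k^*\le k_0$.

(R2) $S_{\theta_0}=S^*$.

(R3) *For $0<\theta\le\sigma/(8d)$, we have $W(\theta)\le K\theta$ and $|S_\theta\setminus S^*|\le KM\theta$.*

(R4) *For all $z\in\mathcal Z$, we have $\|z-z^*\|^2\le\kappa\,\epsilon_{\rm sad}(z)$.*

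### 5.1. Proof of Theorem 5.1

We compare the game with a regularized game. Regularization expands the set of costs leading to a high-dimensional face by a large factor, while moving that set only a little. The original set must therefore have had small probability.

PROOF. Use the coordinates $u_i=w_iz_i$. The feasible polytope then lies in the $\ell_1$ ball of radius $2d$. The operator becomes $\tilde Bu+\gamma$, where $\tilde B$ is skew-symmetric with entries in $[-1,1]$.

Let Φ be a face of dimension $k$, with direction space $T$ and normal cone $N_\Phi\subseteq T^\perp$. Let $B_\Phi$ be the matrix of the form $\tilde B$ in an orthonormal basis of $T$.

Rescaling the basis of Lemma 4.4 gives a basis matrix $E$ for $T$ that contains a $k\times k$ identity matrix and has columns of $\ell_1$ norm at most $2d$. Thus $\det(E^TE)\ge1$, and the entries of $E^T\tilde BE$ have absolute value at most $4d^2$. Hadamard's inequality gives
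$$|\det B_\Phi|=\frac{|\det(E^T\tilde BE)|}{\det(E^TE)}\le(4d^2\sqrt k)^k . \tag{4}$$

On $D_\Phi=\operatorname{ri}\Phi\times N_\Phi$, define the affine maps
$$\Psi_t(u,\nu)=-(\tilde B+tI)u-\nu,\qquad t\ge0 .$$
There is an equilibrium in $\operatorname{ri}\Phi$ exactly when $\gamma\in\Psi_0(D_\Phi)$. With respect to $T\oplus T^\perp$, the linear part of $\Psi_t$ is block triangular. Its Jacobian is therefore $|\det(B_\Phi+tI)|$.

If $B_\Phi$ is singular, then $\Psi_0(D_\Phi)$ is a null set. So almost surely every equilibrium lies in the relative interior of a face with nonsingular $B_\Phi$. Each such relative interior contains at most one equilibrium, because $\tilde Bu+\gamma$ must be orthogonal to $T$. The equilibrium set is convex, and an open segment in a polytope lies in the relative interior of a single face. This proves uniqueness.

Now let $t>0$. If $\Psi_t(u,\nu)=\Psi_t(u',\nu')$, possibly for different faces, then
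$$t\|u-u'\|_2^2+\langle\nu-\nu',u-u'\rangle=0 .$$
The second term is nonnegative by the definition of a normal cone, so $u=u'$. Hence the sets $\Psi_t(D_\Phi)$ are pairwise disjoint.

The eigenvalues of $B_\Phi$ are purely imaginary, so $|\det(B_\Phi+tI)|\ge t^k$. Also $\|\Psi_t-\Psi_0\|_1\le2dt$ on $D_\Phi$. Changing variables twice and using (3) and (4), we obtain
$$\Pr[\gamma\in\Psi_0(D_\Phi)]=|\det B_\Phi|\int_{D_\Phi}\rho\circ\Psi_0
\le\Big(\frac{4d^2\sqrt k}{t}\Big)^ke^{2dt/\sigma}\Pr[\gamma\in\Psi_t(D_\Phi)] .$$
Sum over all faces of dimension $k$. By disjointness, the probabilities on the right sum to at most 1. Taking $t=k\sigma/(2d)$ gives the bound $(8e\Lambda/\sqrt k)^k$, and $8e<22$.

For $k\ge1936\Lambda^2$ the bound is at most $2^{-k}$. Since $\Lambda\ge1$, the remaining claims follow by summation. □

### 5.2. Preliminaries for the proof of Theorem 5.2

LEMMA 5.3. *For $0<\theta\le\sigma$, we have $\mathbb EW(\theta)\le K_0\theta$. For $0<\theta\le\sigma/(4d)$, we have $\mathbb E|S_\theta\setminus S^*|\le9dK_0M\theta$.*

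PROOF. Fix an action $i$ and condition on all costs except $\gamma_i$. Let $H$ be the set of values of $\gamma_i$ for which some equilibrium has $z_i=0$, and let $\tau=\inf H$. Such an equilibrium remains one when $\gamma_i$ increases. If $\gamma_i<\tau$, then $i\in S^*$.

Suppose the equilibrium at $\gamma_i$ is unique and $i\in\partial S^*\cap S_\theta$. We claim that $\tau\le\gamma_i\le\tau+\theta$. The first inequality is immediate. If the second fails, some $\gamma_i'<\gamma_i-\theta$ has an equilibrium with $z_i=0$. This is also an equilibrium at $\gamma_i$, so it equals $z^*$. But at $\gamma_i'$, action $i$ is strictly better against $z^*$ than the supported actions of its simplex. This contradicts Lemma 4.5(i).

The event is therefore null if τ is infinite. Otherwise, let $G$ be the distribution function of $\gamma_i$. Smoothness gives
$$G(\tau+\theta)-G(\tau)\le(e^{\theta/\sigma}-1)G(\tau)\le(2\theta/\sigma)\,G(\tau).$$
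Averaging over the other costs,
$$\Pr[i\in\partial S^*\cap S_\theta]\le(2\theta/\sigma)\Pr[i\in S^*].$$
Lemma 4.4 implies $\sum_{i\in S^*}w_i\le2d(1+k^*)$. The first claim now follows from Theorem 5.1.

For the second claim, note that the path to any $i\in S_\theta\setminus S^*$ contains exactly one frontier action $i_0$, possibly $i$ itself. Fix the pair $(i_0,i)$, and let $\mathcal A$ be the event that $i_0\in\partial S^*$ and $i\in S_\theta$. Shift γ as follows:

- lower it by $2\theta$ at each action on the path after $i_0$, up to and including $i$;
- raise it by $2d\theta$ at $i_0$.

This shift has $\ell_1$ norm at most $4d\theta\le\sigma$.

On $\mathcal A$, consider the quantities $q$ and $v$ for the cost vector $F(z^*)$. The shift increases $q_{i_0}$ by an amount in $[0,2d\theta w_{i_0}]$. The margins on $S^*$ therefore stay zero, and $z^*$ stays an equilibrium. Each lowered action becomes the unique minimizer of $q$ at its simplex.

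Up to a null set, the shift thus maps $\mathcal A$ into the event $\mathcal B$ that $i_0\in\partial S^*\cap S_{3d\theta}$ and every later action on the path to $i$ is a unique minimizer. By (3), $\Pr[\mathcal A]\le e\Pr[\mathcal B]$.

For fixed $i_0$, all actions $i$ satisfying $\mathcal B$ lie in a single plan from $i_0$. There are at most $Mw_{i_0}$ of them. Summing over pairs gives
$$\mathbb E|S_\theta\setminus S^*|\le eM\,\mathbb EW(3d\theta)\le9dK_0M\theta .\qquad\square$$

LEMMA 5.4. *With probability at least $1-2\delta$, every $z\in\mathcal Z$ satisfies*
$$\sum_iw_i^2(z_i-z_i^*)^2\le\frac{2d}{\sigma\delta}\,\epsilon_{\rm sad}(z).$$

PROOF. Condition on the costs of player 2, and write $u_i=w_ix_i$. Then $\overline\phi(x)=f(u)+\langle\gamma,u\rangle$, where $f$ is a fixed piecewise affine function and γ denotes the costs of player 1. Subdivide the domain into finitely many polytopes on which $f$ is affine. Let $\mathcal V$ be the set of their vertices, and put $t=\sigma\delta/d$.

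For $v\in\mathcal V$, let $C_v$ be the set of $p$ for which $v$ minimizes $f(u)+\langle p,u\rangle-\frac t2\|u\|_2^2$. This function is concave on each piece, so the sets $C_v$ cover the whole space. If $\gamma\in C_v-tv$, then for all feasible $u$,
$$f(u)+\langle\gamma,u\rangle\ge f(v)+\langle\gamma,v\rangle+\tfrac t2\|u-v\|_2^2 .$$
In that case $v$ is the unique minimizer, so the sets $C_v-tv$ are disjoint. By (3), their total probability is at least
$$e^{-td/\sigma}\sum_v\Pr[\gamma\in C_v]\ge1-\delta .$$
Apply the same argument to player 2 and add the two growth inequalities. □

### 5.3. Proof of Theorem 5.2

PROOF. Property (R1) fails with probability at most δ. A nonzero value of $W(\theta_0)$ is at least $1/M$. So by Lemma 5.3 and Markov's inequality, (R2) fails with probability at most δ.

There are at most $\log_2(\sigma/\theta_0)$ values $\theta=2^l\theta_0\le\sigma/(4d)$ with $l\ge0$. Apply Markov's inequality to both bounds of Lemma 5.3 at each of them. Except with probability $2\delta$, the bounds in (R3) hold at all these values with $K/2$ in place of $K$. Monotonicity in θ and (R2) then give (R3).

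Assume also the conclusion of Lemma 5.4. Let $z\ne z^*$ and $\epsilon=\epsilon_{\rm sad}(z)$. By Lemma 4.4(i) and Fact 4.2,
$$\|z-z^*\|\le2d\sum_{i\in(S^*)^+}w_i|z_i-z_i^*|+2d^2\sum_{i\in\partial S^*}w_iz_i . \tag{5}$$
The first sum has at most $k_0$ terms. By Cauchy–Schwarz, it is at most $\sqrt{2dk_0\epsilon/(\sigma\delta)}$.

By (2) and Lemma 4.5(i), $\epsilon\ge\langle F(z^*),z-z^*\rangle=\langle\mu^*,z\rangle$. Hence the second sum is at most $W(\theta)+\epsilon/\theta$ for every $\theta>0$. Take $\theta=\sqrt{\epsilon/K}$. If $\theta\le\sigma/(8d)$, then (R3) bounds the sum by $2\sqrt{K\epsilon}$. Otherwise $\sqrt{K\epsilon}>K\sigma/(8d)\ge2d\ge\|z\|$, and the same bound holds. Substituting into (5) and squaring gives (R4). □

## 6. EXACT SOLUTION BY SAMPLING

THEOREM 6.1. *Suppose the costs are σ-smooth, and σ, $\mathcal L$ and δ are given. With probability at least $1-7\delta$ over the costs and its own randomness, Algorithm 1 returns the exact equilibrium of (1) in*
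$$O^*\big(n+M^{3/2}+M\bar M\big)$$
*operations. It can also be implemented with $O^*(1)$ products with $A$ and $A^T$ and $O^*(n)$ further operations.*

### 6.1. The algorithm

The algorithm keeps a closed set $S$ of candidate actions and a point $z^0\in\mathcal Z_S$ within distance $r$ of $z^*$. Each stage halves $r$. It uses two subroutines.

*Sampling.* For $v\ne0$, draw $i$ with probability $w_i|v_i|/\|v\|$ and set
$$\mathbf{Sample}(v)=\|v\|\operatorname{sign}(v_i)\,\mathbf 1_i/w_i,$$
where $\mathbf 1_i$ is a coordinate vector. Put $\mathbf{Sample}(0)=0$. The result has mean $v$ and norm $\|v\|$. Multiplying it by $B$ requires only one column of $B$.

*Rounding.* Let $S'$ be closed and $u\in\mathbb R^{S'}$. Let $R(u)\in\mathcal Z_{S'}$ be the profile that plays at each simplex in proportion to the positive parts $u_i^+$, or uniformly over $S'$ if these all vanish. With sums restricted to $S'$, and $u_{p_j}=1$ at roots, define
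$$\Pi(u)=\sum_jw_j\Big(\Big|u_{p_j}-\sum_{i\in\mathbb I_j}u_i\Big|+2\sum_{i\in\mathbb I_j}u_i^-\Big).$$

The parameters are as follows. Let $r_{\min}=\theta_0/(88d^2)$ and $L=1+\lceil\log_2(4d/r_{\min})\rceil$. Let $J$ be the least positive integer with $2^J/(J+1)\ge32d/r_{\min}$. For a sufficiently large absolute constant $C$, put
$$\kappa'=\kappa(J+1),\qquad\lambda=\log(6nL/\delta),\qquad T=\lceil Cd^6\kappa'^2\lambda\rceil,\qquad Q(r)=\lceil Cd^4\kappa'^2\lambda/r^2\rceil .$$

**ALGORITHM 1: Sample and Prune**

Start with $S$ equal to all actions, any $z^0\in\mathcal Z$, and $r=4d$. Repeat the following stage.

1. **Estimate.** If $Q(r)\ge|S|$, let $\hat z=z^0$. Otherwise, let $\hat z$ be the average of $Q(r)$ independent copies of $\mathbf{Sample}(z^0)$. Set $\hat g_i=F_i(\hat z)$ for the live actions of $S$, and $\hat g_i=0$ elsewhere.

2. **Prune.** Compute $\hat\mu=\mu^S(\hat g)$. Delete each action with $\hat\mu_i>40d^2rw_i$, together with everything below it. Call the remaining set $S'$.

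3. **Finish.** If $44d^2r\le\theta_0$, choose base actions for $S'$. Return the point $z=z^{\rm b}+\sum_{i\in(S')^+}z_ie^i$ that solves $\langle e^i,F(z)\rangle=0$ for all $i\in(S')^+$.

4. **Refine.** Let $u^0$ be the restriction of $z^0$ to $S'$. Run exponential weights for $T$ rounds over the points $u^0\pm2r\mathbf 1_i/w_i$, $i\in S'$. In round $t$, let $u_t$ be their weighted mean and let $z_t=R(u_t)$. Use the linear loss $\ell_t$, defined on the coordinates $S'$ by
$$g_t=\hat\mu+B\,\mathbf{Sample}(z_t-z^0),\qquad \ell_t=g_t+55d^3r\,\Pi'(u_t),$$
where $\Pi'(u_t)$ is a subgradient.

5. **Restart.** Replace $z^0$ by $\bar z=\frac1T\sum_tz_t$, replace $S$ by $S'$, and halve $r$.

There are at most $L=O^*(1)$ stages, and every stage has $r\ge r_{\min}$.

### 6.2. Preliminaries for the proof of Theorem 6.1

LEMMA 6.2. *The function Π is convex, is 4-Lipschitz in $\|\cdot\|$, and vanishes on $\mathcal Z_{S'}$. Moreover, $\|R(u)-u\|\le d\,\Pi(u)$.*

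PROOF. A coordinate $u_i$ appears with total coefficient $3w_i$ at its own simplex and at most $w_i$ at its child simplices. The first sentence follows.

Let $z=R(u)$. At each simplex, $\sum_i|z_i-u_i^+|=|z_{p_j}-\sum_iu_i^+|$. Therefore
$$\sum_i|z_i-u_i|\le|z_{p_j}-u_{p_j}|+\Big|u_{p_j}-\sum_iu_i\Big|+2\sum_iu_i^- .$$
Multiply by $w_j$ and sum over one level. The weighted error at this level is at most the error at the previous level plus this level's contribution to $\Pi(u)$. Each of the $d$ levels thus has error at most $\Pi(u)$. □

The Refine step competes only against nearby strategies, so it does not directly control $\epsilon_{\rm sad}$. The next lemma converts its guarantee into a distance bound.

LEMMA 6.3. *Assume (R4), and let $s>0$ satisfy $2^J\kappa s\ge4d$. Suppose that $z\in\mathcal Z$ and $\|\xi\|_*\le s$ satisfy*
$$\langle F(z),z-z'\rangle\le\epsilon+\langle\xi,z'-z^*\rangle\qquad\text{for all }z'\in\mathcal Z. \tag{6}$$
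*Then $\|z-z^*\|\le2\epsilon/s+2\kappa's$.*

PROOF. Define
$$\Gamma(\alpha,\beta)=\min_{x'}\max_{y'}\big[\phi(x',y')+\langle\alpha,x'-x^*\rangle-\langle\beta,y'-y^*\rangle\big]-\phi^* .$$
By the minimax theorem, Γ is concave in α and convex in β. For $t>0$, let $m(t)$ be the maximum of $|\Gamma(\alpha,\beta)|$ over $\|\alpha\|_*,\|\beta\|_*\le t$. Fact 4.2 gives $m(t)\le4dt$. Applying (R4) at $[x';y^*]$ and $[x^*;y']$ gives
$$-\kappa\|\alpha\|_*^2/4\le\Gamma(\alpha,0)\le0\le\Gamma(0,\beta)\le\kappa\|\beta\|_*^2/4 .$$

Let α and β have dual norm at most $t$. Use concavity in α, and then convexity along $0=\frac23\beta+\frac13(-2\beta)$:
$$\Gamma(\alpha,\beta)\ge\tfrac12\Gamma(2\alpha,\beta)\ge\tfrac34\Gamma(2\alpha,0)-\tfrac14\Gamma(2\alpha,-2\beta)\ge-\tfrac34\kappa t^2-\tfrac14m(2t).$$
Exchanging the players gives the matching upper bound. Thus $m(t)/t^2\le\frac34\kappa+m(2t)/(2t)^2$. Iterating $J$ times from $t=s$ yields
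$$m(s)/s^2\le\tfrac34\kappa J+4d/(2^Js)\le\kappa' .$$

Now take $z'=[x^*;y']$ in (6). By (2) and $\phi(x^*,y)\le\phi^*$, every α satisfies
$$\Gamma(\alpha,\xi_y)\le\epsilon+\langle\alpha,x-x^*\rangle .$$
Choose α of dual norm $s$ with $\langle\alpha,x-x^*\rangle=-s\|x-x^*\|$. Then $s\|x-x^*\|\le\epsilon+\kappa's^2$. The same bound holds for $y$. □

### 6.3. Proof of Theorem 6.1

PROOF. Fix costs that satisfy (R1)–(R4) and for which the equilibrium face has nonsingular $B_\Phi$. We show that each stage starts with two properties.

(I1) $S$ is closed, $z^0\in\mathcal Z_S$, and $\|z^0-z^*\|\le r$.

(I2) At every simplex of $S$, the set $S$ contains all actions with $\mu_i^*\le36d^2rw_i$.

Both hold initially. Each stage uses at most $2n+1$ Hoeffding–Azuma bounds, each with failure probability at most $2e^{-\lambda}$. Their total failure probability is at most δ, and we assume that they all hold.

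*Estimation and pruning.* Each sample contributes at most $2dw_i$ in absolute value to coordinate $i$. So on live coordinates, $|\hat g_i-F_i(z^0)|\le\eta w_i$, where
$$\eta=2d\sqrt{2\lambda/Q(r)}\le\frac{3r}{\sqrt C\,d\kappa'}\le r .$$
On these coordinates, $\hat g_i$ is thus within $2rw_i$ of $F_i(z^*)$.

By (I2), $S$ contains every action of margin zero at its simplices. Bottom-up induction gives $\mu^S(F(z^*))=\mu^*$ on $S$. Lemma 4.5 now implies $|\hat\mu_i-\mu_i^*|\le4drw_i$ on $S$. Consequently $S'$ is closed, satisfies (I2), and obeys
$$S^*\subseteq S_{36d^2r}\subseteq S'\subseteq S_{44d^2r}. \tag{7}$$

*Refinement.* The points in Step 4 are the vertices of the ball $U=\{u\in\mathbb R^{S'}:\|u-u^0\|\le2r\}$. Since $z^*$ is supported in $S'$,
$$\|z^0-u^0\|+\|u^0-z^*\|\le r .$$
So $\|u_t-z^*\|\le3r$ and $\Pi(u_t)\le12r$. Lemma 6.2 then gives
$$\|z_t-z^0\|\le15dr,\qquad\|g_t\|_*\le55d^2r,\qquad\|\ell_t\|_*\le275d^3r .$$

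Let $z'\in\mathcal Z_{S'}$ satisfy $\|z'-z^*\|\le r$, so that $z'\in U$. By Lemma 6.2 and $\Pi(z')=0$,
$$\langle g_t,z_t-z'\rangle\le\langle g_t,u_t-z'\rangle+55d^3r\,\Pi(u_t)\le\langle\ell_t,u_t-z'\rangle .$$
With its standard step size, exponential weights over $N$ points with losses in $[-H,H]$ has regret at most $H\sqrt{2T\log N}$ on every loss sequence [Cesa-Bianchi and Lugosi 2006, Theorem 2.2]. Measuring losses relative to $u^0$, we get
$$\sum_t\langle g_t,z_t-z'\rangle\le550d^3r^2\sqrt{2T\log(2n)} . \tag{8}$$

The errors $\zeta_t=B\big(z_t-z^0-\mathbf{Sample}(z_t-z^0)\big)$ are martingale differences with $\|\zeta_t\|_*\le30dr$. Apply Azuma's inequality to $\sum_t\langle\zeta_t,z_t-z^0\rangle$ and to each coordinate of $\sum_t\zeta_t$. Since $\|z^0-z'\|\le2r$, we obtain, uniformly in $z'$,
$$\sum_t\langle\zeta_t,z_t-z'\rangle\le O\big(d^2r^2\sqrt{T\lambda}\big). \tag{9}$$

The difference $z_t-z'$ is supported on live actions of $S$ and has norm at most $17dr$. Lemma 4.5(i) therefore gives
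$$\langle F(z^0),z_t-z'\rangle\le\langle\hat\mu,z_t-z'\rangle+17dr\eta . \tag{10}$$

Put $\psi(z')=\langle F(\bar z),\bar z-z'\rangle$. By (2), this is the average of $\langle F(z_t),z_t-z'\rangle$. Since $F(z_t)=F(z^0)+B(z_t-z^0)$, bounds (8)–(10) show that, for large $C$,
$$\psi(z')\le O\big(d^3r^2\sqrt{\lambda/T}\big)+17dr\eta\le\epsilon:=\frac{r^2}{64\kappa'} .$$

*Halving the distance.* The function ψ is affine, and $\psi(z^*)\ge0$ by (2). Moving along rays from $z^*$, we see that $\psi(z')\le\epsilon+(\epsilon/r)\|z'-z^*\|$ on all of $\mathcal Z_{S'}$. By the minimax theorem, there is ξ with $\|\xi\|_*\le\epsilon/r$ such that
$$\psi(z')-\langle\xi,z'-z^*\rangle\le\epsilon\qquad\text{on }\mathcal Z_{S'} . \tag{11}$$

We claim that (11) holds on all of $\mathcal Z$. A maximizer of its left side over $\mathcal Z$ minimizes the cost $F(\bar z)+\xi$. Since $\|\bar z-z^*\|\le16dr$, this cost is within $17dr$ of $F(z^*)$ in the dual norm. By Lemma 4.5, the maximizer is supported in $S_{34d^2r}$, which lies in $S'$ by (7). This proves the claim.

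Apply Lemma 6.3 with $s=r/(8\kappa')$. We have $\epsilon/r\le s$, and $2^J\kappa s\ge4d$ by the choice of $J$. Hence $\|\bar z-z^*\|\le r/4+r/4$. The next stage therefore satisfies (I1) and (I2).

*Termination.* In the last stage, (7) and (R2) give $S'=S^*$. The equilibrium lies in the relative interior of $\mathcal Z_{S^*}$, so it solves the equations of Step 3. Their matrix is nonsingular because $B_\Phi$ is. The algorithm thus returns $z^*$.

*Running time.* Pruning, drawing samples, and the $T$ rounds of Step 4 cost $O^*(n)$ per stage. By Lemma 4.4, forming and solving the final system costs $O(n+k_0^2M\bar M+k_0^3)$. It remains to count the entries read in Step 1. Their number is at most the number of live actions times $\min\{Q(r),|S|\}$.

Put $\theta=88d^2r$. If $\theta>\sigma/(8d)$, then $Q(r)=O^*(1)$ and the cost is $O^*(n)$. Otherwise, the previous stage gives $S^*\subseteq S\subseteq S_\theta$. The live actions of $S$ are of three kinds.

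- Actions outside $S^*$. By (R3) there are at most $KM\theta$.
- Actions that are already live in $S^*$. By Lemma 4.4 there are at most $2k_0\bar M$.
- The remaining actions. They have $z_i^*=1$ and lie at or below a simplex $j$ containing an action of $\partial S^*\cap S_\theta$. Each such $j$ accounts for at most $M_j\le Mw_j$ of them. There are at most $MW(\theta)\le KM\theta$ in total.

So there are $O^*(\bar M+rM)$ live actions. At most $2M$ actions of $S$ are not live, and hence $|S|=O^*(M)$. Using $\min\{r^{-2},M\}\le\sqrt M/r$, the cost of Step 1 is
$$O^*\big((\bar M+rM)\min\{r^{-2},M\}\big)\le O^*\big(M\bar M+M^{3/2}\big).$$

For the second implementation, Step 1 and each round of Step 4 need one product with $B$. Step 3 needs at most $k_0+1$ products. □

## 7. THEORETICAL COMPARISON OF ALGORITHMS

### 7.1. Matrix games and card games

In a *card game*, nature deals each player one of $h$ private hands, and each pair of hands has probability at most $C_0/h^2$. Play then follows a public tree with $N_0$ nodes. The payoff is an arbitrary function of the two hands and the public leaf, with values in $[-1,1]$. One-move Bayesian games and last-round poker endgames with such a deal are examples.

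COROLLARY 7.1. *Suppose the costs are σ-smooth, with $\sigma\le1$.*

(i) *An $m\times m$ matrix game with entries in $[-1,1]$ has expected equilibrium support size $O(\sigma^{-2})$. With probability at least $1-\delta$, it is solved exactly in $m\cdot\mathrm{poly}(1/\sigma,1/\delta,\log m)$ operations.*

(ii) *The equilibrium of a card game randomizes at $\mathrm{poly}(N_0,C_0)\,\sigma^{-2}$ information sets in expectation. With probability at least $1-\delta$, it is found exactly in $h^{3/2}\cdot\mathrm{poly}(N_0,C_0,1/\sigma,1/\delta,\log h)$ operations.*

PROOF. In (i), $d=M=\bar M=\mathcal L=1$.

In (ii), insert a single-action move for each player after the deal. Then $n$ and $M$ are $O(hN_0)$, while $d$ and $\bar M$ are $O(N_0)$. An entry of $A$ is a sum over at most $N_0$ leaves, each contributing at most $C_0/h^2$ in absolute value. We may therefore take $\mathcal L=O(C_0N_0^3)$.

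In both cases, apply Theorem 5.1 and Theorem 6.1, with $\delta/7$ in place of δ. □

For fixed σ and δ, part (i) matches the dimension dependence of Grigoriadis and Khachiyan [1995] up to logarithms, and has no accuracy parameter. High-accuracy linear programming takes about matrix multiplication time [Cohen et al. 2019]. A single full gradient already costs $m^2$ operations for a general matrix game, and order $h^2$ for a general card game.

The model of Anagnostides and Sandholm [2024] perturbs every matrix entry independently, so their bounds and ours are not directly comparable. The difference matters. A matrix of independent Gaussians has equilibrium support of linear size [Jonasson 2004], so Theorem 5.1 has no analogue in that model.

### 7.2. A matching lower bound

THEOREM 7.2. *Consider card games with a uniform independent deal and one simultaneous binary decision per player, so that $d=\bar M=\mathcal L=1$ and $M=h$. Let the $\gamma_i$ be Laplace variables of scale $\sigma\le1$. An algorithm that finds the exact equilibrium with probability at least $2/3$ for every such payoff matrix must read $\Omega(\min\{h^2,h^{3/2}/\sigma\})$ entries in the worst case.*

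These games are covered by Theorem 6.1, which gives the upper bound $\tilde O(h^{3/2})$ for fixed σ and δ.

PROOF. Draw independent uniform signs $s_{jl}$, one for each pair of hands. With hands $(j,l)$, player 1 pays $s_{jl}$ for her first action and 0 for her second, whatever player 2 does. Let $t_j$ be $h$ times the difference between the values of γ for her first and second actions with hand $j$. Almost surely, her equilibrium action is determined by the sign of $t_j+\sum_ls_{jl}$.

Call $j$ *close* if $|t_j|\le\sqrt h/10$. The hands are close independently, each with probability $\Omega(\min\{1,1/(\sigma\sqrt h)\})$. For large $h$, with probability at least $0.99$ there are at least $h_0$ close hands, where $h_0=\Omega(\min\{h,\sqrt h/\sigma\})$. Fix such costs.

Suppose the algorithm reads at most $10^{-8}hh_0$ entries. For some close hand $j$, it reads at most $10^{-8}h$ signs of row $j$ in expectation. So it reads more than $10^{-4}h$ of them with probability at most $10^{-4}$. Stop it with an arbitrary answer if it tries to do so. Otherwise, reveal extra signs until exactly $\lfloor10^{-4}h\rfloor$ signs of row $j$ are known.

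By Chebyshev's inequality, the revealed signs have sum at most $\sqrt h/10$ in absolute value with probability at least $0.99$. Conditionally on everything observed, the other signs are independent and uniform. By the central limit theorem, for large $h$ their sum exceeds $\sqrt h/5$ with probability at least $0.41$. It is below $-\sqrt h/5$ with the same probability.

The original algorithm is therefore wrong at hand $j$ with probability at least $0.99\cdot0.41-10^{-4}>0.4$. Averaged over the costs and signs, its error probability exceeds $1/3$. The same then holds for some fixed matrix of signs. □

## 8. CONCLUSIONS

We studied zero-sum games over treeplexes with σ-smooth linear action costs. The amount of randomization in the exact equilibrium depends on Λ and not otherwise on the size of the game. This lets a stochastic FOM with pruning identify the equilibrium support and then solve the game exactly. For fixed noise level and failure probability, the method is sublinear for bounded matrix games and for card games with a near-uniform deal and a fixed public tree. Its exponent $3/2$ in the number of hands is optimal for one-move Bayesian games.

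Three questions remain open. The first is whether the results extend to costs that are charged only when the actual opponent lets an information set be reached. The second is the correct dependence on the public tree: our bound need not be sublinear when that tree grows with the deck, as in Leduc hold'em. The third is whether the polynomial in Λ and $1/\delta$ can be reduced enough to make the method practical.
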